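\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb R}

\title[A direct proof of the optimal weighted Poincar\'e inequality]{A direct proof of the optimal weighted Poincar\'e inequality for convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the sharp diameter bound of Ferone, Nitsch and Trombetti for the $L^p$ Poincar\'e constant of a convex set with a log-concave weight. The proof is the same for all $p>1$ and all dimensions, and it uses neither slicing nor eigenfunctions. Its main step is a reflection argument applied to a Kantorovich potential.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^n$ be a bounded convex set of diameter $d$, let $\omega$ be a nonnegative log-concave function on $\Omega$, and let $p>1$. We denote by $C_{\Omega,p,\omega}$ the least constant such that
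\begin{equation}\label{eq_poinc}
\inf_{t\in\R}\left(\int_\Omega|u-t|^p\,\omega\right)^{\frac1p}\le C_{\Omega,p,\omega}\left(\int_\Omega|Du|^p\,\omega\right)^{\frac1p}
\end{equation}
for every Lipschitz function $u$. The bound $C_{\Omega,2,1}\le d/\pi$ goes back to Payne and Weinberger \cite{PW} (see also \cite{B}). Its unweighted analogues for $p=1$ and $p\ge2$ are in \cite{AD} and \cite{ENT}. The general statement is due to Ferone, Nitsch and Trombetti \cite{FNT}.

\begin{theorem}[Main Theorem]\label{teo_main}
For every $n\ge1$ and all $\Omega$, $\omega$, $p$ as above,
\begin{equation}\label{eq_main}
C_{\Omega,p,\omega}\le\frac{d}{\pi_p},
\end{equation}
where
\begin{equation}\label{eq_pp}
\pi_p=2\int_0^{+\infty}\frac{ds}{1+\frac{1}{p-1}s^p}=2\pi\frac{(p-1)^{1/p}}{p\sin(\pi/p)}.
\end{equation}
\end{theorem}

Equality holds when $\Omega$ is an interval and $\omega=1$.

The proofs we know follow one of two routes. The first, taken in \cite{PW,ENT,FNT}, cuts $\Omega$ into thin convex pieces and then establishes the theorem on a segment for every log-concave weight. In \cite{FNT} the second step is done by comparing eigenfunctions, which reduces matters to exponential weights, and then by treating those weights separately. The other route, developed on manifolds, applies the maximum principle to a Neumann eigenfunction, and so depends on the regularity theory of the $p$-Laplacian. Given that theory, the method of moduli of continuity \cite{AC} is quick for $p\le2$. For $p>2$ one uses instead a gradient comparison and the study of a family of one-dimensional models; see \cite{Va,NV,A} and, for weights, \cite{LW1,LW2}.

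The proof given here works directly in $\R^n$ with an arbitrary test function. It requires no decomposition of the domain, no weighted one-dimensional inequality, and no existence, regularity or comparison of eigenfunctions. We deduce Theorem \ref{teo_main} from the following estimate, applied essentially to the positive and negative parts of $u-t$.

\begin{proposition}\label{pr_two}
Let $V:\R^n\to\R$ be convex and let $p>1$. Let $f,g$ be nonnegative Lipschitz functions on $\R^n$, neither identically zero, with disjoint compact supports whose union has diameter less than $L$. Then
\begin{equation}\label{eq_two}
\frac{\displaystyle\int_{\R^n}|Df|^pe^{-V}}{\displaystyle\int_{\R^n}f^pe^{-V}}
+\frac{\displaystyle\int_{\R^n}|Dg|^pe^{-V}}{\displaystyle\int_{\R^n}g^pe^{-V}}
\ge2\left(\frac{\pi_p}{L}\right)^p.
\end{equation}
\end{proposition}

To prove it we transport $f^pe^{-V}$ onto $g^pe^{-V}$, with a cost that is a concave function of the distance. A reflection bounds the Laplacian of the corresponding potential in an integral sense, and Young's inequality turns this bound into \eqref{eq_two}. The only fact needed from optimal transport is the duality theorem, whose short proof is included.

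Several ingredients come from earlier work. The closest is that of Brasco and Santambrogio \cite{BS}, who transport a power of $u_+$ onto the same power of $u_-$. With a convex cost and displacement convexity they obtain the non-sharp bound $C_{\Omega,p,1}\le2^{-(p-1)/p}d$. Our reflection is a static form of the coupling of Lindvall and Rogers \cite{LR}. That coupling was combined with concave distances by Chen and Wang \cite{CW} and by Eberle \cite{E} to estimate spectral gaps and contraction rates of linear diffusions, and its analytic counterpart underlies \cite{AC}. Related inequalities between transport costs and Dirichlet integrals are in \cite{GLWY}. Integrating by parts against a transport potential and then using Young's or H\"older's inequality is familiar from \cite{CNV}. Finally, equation \eqref{eq_ode} below is, after a change of variables, the unweighted case of the Riccati equation in \cite{FNT}. What we have not found in the literature is the combination of these tools that yields the sharp constant for every $p$.

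Section \ref{sec_two} contains the proof of Proposition \ref{pr_two}. In Section \ref{sec_main} we obtain Theorem \ref{teo_main} from it by extending the weight to $\R^n$.

\section{Proof of Proposition \ref{pr_two}}\label{sec_two}

We need two lemmas, in which neither $p$ nor $V$ appears. The first is the Kantorovich--Rubinstein theorem (see \cite[Chapter 1]{Vi}), of which we recall a standard proof.

\begin{lemma}\label{lem_dual}
Let $\mu,\nu$ be Borel probability measures on a compact metric space $(X,\delta)$. There exist a function $\varphi:X\to\R$ and a probability measure $\gamma$ on $X\times X$, with marginals $\mu$ and $\nu$, such that
\begin{equation}\label{eq_dual}
\varphi(x)-\varphi(y)\le\delta(x,y)\quad\text{for all }x,y\in X,\quad\text{with equality $\gamma$-a.e.}
\end{equation}
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $\int\psi\,d(\mu-\nu)$ attains its maximum $W$ over the $1$-Lipschitz functions $\psi$ at some $\varphi$. On $C(X\times X)$ consider the sublinear functional
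$$
N(h)=\inf\left\{\int a\,d\mu+\int b\,d\nu:\ a,b\in C(X),\ a(x)+b(y)\ge h(x,y)\right\},
$$
which satisfies $\min h\le N(h)\le\max h$. The Hahn--Banach theorem gives a linear functional $\gamma\le N$ with $\gamma(-\delta)=N(-\delta)$. Testing $\gamma\le N$ on functions $h\le0$, $h=\pm a(x)$ and $h=\pm b(y)$ shows that $\gamma$ is a positive measure with marginals $\mu$ and $\nu$.

If $a(x)+b(y)\ge-\delta(x,y)$, then $\psi(x)=\min_y\,(b(y)+\delta(x,y))$ is $1$-Lipschitz and $-a\le\psi\le b$, so that $\int a\,d\mu+\int b\,d\nu\ge-W$. Hence
$$
\int\delta\,d\gamma=-N(-\delta)\le W=\int(\varphi(x)-\varphi(y))\,d\gamma,
$$
which forces equality $\gamma$-a.e.\ in \eqref{eq_dual}.
\end{proof}

For distinct points $x,y\in\R^n$ we write
$$
r=|x-y|,\qquad \xi=\frac{x-y}{|x-y|}.
$$

\begin{lemma}\label{lem_refl}
Let $\rho_0,\rho_1$ be Lipschitz probability densities on $\R^n$ with disjoint compact supports whose union has diameter less than $L$, and set $\rho=\rho_0-\rho_1$. Let $\theta:[0,+\infty)\to[0,+\infty)$ be continuous and nonincreasing, and assume that on $(0,L)$ it is positive and $C^1$. Then there exist a Lipschitz function $\varphi$, defined near the supports, and a probability measure $\gamma$ with marginals $\rho_0\,dx$ and $\rho_1\,dy$, such that
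\begin{equation}\label{eq_first}
D\varphi(x)=D\varphi(y)=\theta(r)\,\xi\qquad\text{for $\gamma$-a.e. }(x,y)
\end{equation}
and
\begin{equation}\label{eq_second}
-4\int\theta'(r)\,d\gamma\le\int D\varphi\cdot D\rho\,dx.
\end{equation}
\end{lemma}

\begin{proof}
The function $c(s)=\int_0^s\theta$ is concave and nondecreasing, and it vanishes only at $0$. Thus $\delta(x,y)=c(|x-y|)$ is a distance, which induces the usual topology. Take $\varphi$ and $\gamma$ from Lemma \ref{lem_dual}, with $X$ a closed ball containing both supports in its interior. On the support of $\gamma$, the distance $r$ stays in a compact subset of $(0,L)$.

Since $c(s)\le\theta(0)s$, the function $\varphi$ is Lipschitz in the Euclidean sense, hence differentiable almost everywhere. The marginals of $\gamma$ are absolutely continuous. So $\gamma$-a.e.\ pair $(x,y)$ is both a point of differentiability and an interior maximum point of $\varphi(x)-\varphi(y)-c(|x-y|)$. This gives \eqref{eq_first}.

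For $z=(z_1,\dots,z_n)$ near the origin define
\begin{align*}
F(z)&=\int\big(\varphi(x+z)-\varphi(y+z)\big)\,d\gamma=\int\varphi(x+z)\rho(x)\,dx,\\
G(z)&=\int c(r+2z_1)\,d\gamma.
\end{align*}
Both functions are $C^2$ near the origin. For $G$ this is clear. The function $F$ is a convolution of two Lipschitz functions, and putting one derivative on each factor gives
$$
\partial_i\partial_jF(z)=-\int\partial_i\varphi(x)\,\partial_j\rho(x-z)\,dx,
$$
which is continuous in $z$ because translations are continuous in $L^1$. Therefore \eqref{eq_second} is precisely the inequality $\Delta F(0)\le\Delta G(0)$.

Fix $(x,y)$ in the support of $\gamma$ and consider the reflection $Rz=z-2(z\cdot\xi)\xi$. We have $(x+z)-(y+Rz)=(r+2z\cdot\xi)\,\xi$. By \eqref{eq_dual}, for $|z|$ small (uniformly in $x,y$),
$$
\varphi(x+z)-\varphi(y+Rz)\le c(r+2z\cdot\xi).
$$
Average this inequality over the ball $\{|z|<\varepsilon\}$. The ball is invariant under orthogonal maps, so in the averages we may replace $Rz$ by $z$ and $z\cdot\xi$ by $z_1$. Integrating with respect to $\gamma$, we find that $H=F-G$ has nonpositive average over the ball. By Taylor's formula this average equals
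$$
H(0)+\frac{\varepsilon^2}{2(n+2)}\Delta H(0)+o(\varepsilon^2).
$$
The equality in \eqref{eq_dual} gives $H(0)=0$, and so $\Delta H(0)\le0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr_two}]
Let $q=p/(p-1)$ and fix $0<\lambda<(\pi_p/L)^p$. The substitution $\tau=\lambda^{1/q}s^{1-p}$ and \eqref{eq_pp} give
$$
2\int_0^{+\infty}\frac{d\tau}{\lambda+(p-1)\tau^q}=\lambda^{-1/p}\pi_p>L.
$$
We can therefore define $\theta(r)\in[0,+\infty)$, for all $r\ge0$, by
$$
2\int_0^{\theta(r)}\frac{d\tau}{\lambda+(p-1)\tau^q}=(L-r)_+.
$$
This function satisfies the assumptions of Lemma \ref{lem_refl}, and
\begin{equation}\label{eq_ode}
-2\theta'=\lambda+(p-1)\theta^q\qquad\text{in }(0,L).
\end{equation}

Multiply $f$ and $g$ by positive constants so that $\rho_0=f^pe^{-V}$ and $\rho_1=g^pe^{-V}$ are probability densities. They are Lipschitz because $V$ is locally Lipschitz. Let $\rho$, $\varphi$ and $\gamma$ be as in Lemma \ref{lem_refl}. Almost everywhere,
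$$
D\rho=p\,(f^{p-1}Df-g^{p-1}Dg)\,e^{-V}-\rho\,DV.
$$
By \eqref{eq_first} and the convexity of $V$,
$$
\int\rho\,D\varphi\cdot DV\,dx=\int\theta(r)\,\xi\cdot\big(DV(x)-DV(y)\big)\,d\gamma\ge0.
$$
Hence \eqref{eq_second}, Young's inequality $pab\le a^p+(p-1)b^q$ and \eqref{eq_first} yield, in turn,
\begin{align*}
-4\int\theta'(r)\,d\gamma
&\le p\int|D\varphi|\,\big(f^{p-1}|Df|+g^{p-1}|Dg|\big)\,e^{-V}dx\\
&\le\int\big(|Df|^p+|Dg|^p\big)\,e^{-V}dx+(p-1)\int|D\varphi|^q(\rho_0+\rho_1)\,dx\\
&=\int\big(|Df|^p+|Dg|^p\big)\,e^{-V}dx+2(p-1)\int\theta(r)^q\,d\gamma.
\end{align*}
In view of \eqref{eq_ode}, this says that
$$
2\lambda\le\int\big(|Df|^p+|Dg|^p\big)\,e^{-V}dx.
$$
Letting $\lambda\to(\pi_p/L)^p$ gives \eqref{eq_two}.
\end{proof}

\section{Proof of Theorem \ref{teo_main}}\label{sec_main}

The convexity of $\Omega$ allows us to absorb the domain into the weight, by the usual inf-convolution.

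\begin{lemma}\label{lem_weight}
Let $\omega$ be a positive log-concave function on a nonempty bounded open convex set $\Omega$. There is a nondecreasing sequence of convex functions $V_k:\R^n\to\R$ such that $e^{-V_k}\to\omega$ pointwise in $\Omega$ and $e^{-V_k}\to0$ pointwise outside $\bar\Omega$.
\end{lemma}

\begin{proof}
The convex function $V=-\log\omega$ has a supporting affine function at each point of $\Omega$. In particular it is bounded below. Set
$$
V_k(x)=\inf_{y\in\Omega}\big(V(y)+k|x-y|\big).
$$
This is finite and nondecreasing in $k$. It is convex in $x$, because the expression in brackets is convex on $\R^n\times\Omega$. If $x\in\Omega$, then $V_k(x)=V(x)$ as soon as $k$ exceeds the slope of a supporting function at $x$. If $x\notin\bar\Omega$, then $V_k(x)\ge\inf V+k\operatorname{dist}(x,\Omega)\to+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo_main}]
The set $\{\omega>0\}$ is convex, so its boundary has measure zero. Replacing $\Omega$ by the interior of this set leaves the integrals in \eqref{eq_poinc} unchanged and does not increase the diameter. If the interior is empty there is nothing to prove. We may thus assume that $\Omega$ and $\omega$ are as in Lemma \ref{lem_weight}; in particular $\omega$ is bounded.

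Let $u$ be a nonconstant Lipschitz function on $\Omega$. By the intermediate value theorem there is $t\in(\inf u,\sup u)$ such that
\begin{equation}\label{eq_balance}
\int_\Omega(u-t)_+^p\,\omega=\int_\Omega(t-u)_+^p\,\omega=\frac12\int_\Omega|u-t|^p\,\omega>0.
\end{equation}
Given $\varepsilon>0$, extend $u-t$ to a Lipschitz function $v$ on $\R^n$ that vanishes outside the $\varepsilon$-neighbourhood of $\Omega$ (multiply any Lipschitz extension by a cut-off function). The functions
$$
f=(v-\varepsilon)_+,\qquad g=(-v-\varepsilon)_+
$$
have disjoint compact supports, and for small $\varepsilon$ neither vanishes identically in $\Omega$. Apply Proposition \ref{pr_two} to them, with $V=V_k$ and $L=d+3\varepsilon$, and let $k\to\infty$. Since $e^{-V_k}\le e^{-V_1}$ and $\partial\Omega$ has measure zero, dominated convergence gives
$$
\frac{\displaystyle\int_{\Omega\cap\{u>t+\varepsilon\}}|Du|^p\,\omega}{\displaystyle\int_\Omega(u-t-\varepsilon)_+^p\,\omega}
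+\frac{\displaystyle\int_{\Omega\cap\{u<t-\varepsilon\}}|Du|^p\,\omega}{\displaystyle\int_\Omega(t-u-\varepsilon)_+^p\,\omega}
\ge2\left(\frac{\pi_p}{d+3\varepsilon}\right)^p.
$$
The sum of the numerators is at most $\int_\Omega|Du|^p\,\omega$. As $\varepsilon\to0$, both denominators tend to the common value in \eqref{eq_balance}. Hence
$$
\int_\Omega|Du|^p\,\omega\ge\left(\frac{\pi_p}{d}\right)^p\int_\Omega|u-t|^p\,\omega,
$$
which proves \eqref{eq_main}.
\end{proof}

\end{document}
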